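# The Cost of Subject Level Privacy in Federated Learning, for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning, one individual (a *subject*) may have data at many federation users, and the privacy losses that those users incur for the subject add up. Marathe et al. named this *horizontal composition* and asked for high utility algorithms in its presence. We show that its cost is unavoidable with an untrusted server, whatever the learning task.

We attach to each federation a single number $W$, its *effective size*. If $N$ items are spread evenly over $s$ users, with each subject at $k$ of them, then $W=N/\sqrt{ks}$. Our main theorem says that any subject level $(\varepsilon,\delta)$-private protocol, with any amount of interaction, becomes a central algorithm with item level privacy $\big(O(\varepsilon W\sqrt{\log(1/\delta)}/N),\,O(\delta)\big)$ when its inputs are shuffled. Every central lower bound is therefore a federated lower bound.

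We also prove two converses, each matching up to logarithmic factors. An evenly spread federation can exactly reproduce any central algorithm built from noisy averages. In the high privacy regime, any federation with large enough users can approximately reproduce *every* central algorithm that has finitely many outputs and satisfies concentrated differential privacy.

## 1 Introduction

Differential privacy (DP) in federated learning (FL) can protect one data item [2], one federation user [3], or one person. When the users are organizations, only the last guarantee covers someone who has records at several of them. Marathe, Kanani, Peterson and Steele [1] studied this guarantee under the name *subject level privacy*.

We adopt their trust model. All parties follow the protocol, all messages pass through the server, and the server is not trusted. No user can therefore rely on noise added by another. If a patient has visited $k$ hospitals, those hospitals must share the patient's privacy budget.

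The algorithms in [1] lose considerable accuracy to this horizontal composition, and that paper leaves open whether better ones exist. There are many possibilities to rule out. A protocol may know exactly which subjects the users share. It may move budget between users as training proceeds. It may even be private for reasons that no composition theorem detects. The answer might also depend on the task, and the models of interest are rarely convex.

We treat all protocols and all tasks at once. Let $S_a$ be the set of users hosting subject $a$, and define

$$W=\max_{\lambda}\ \sum_a\sqrt{\lambda(S_a)},$$

where $\lambda$ ranges over probability distributions on the users. As far as the cost of privacy is concerned, the federation is worth a trusted curator holding $W$ items.

- **No protocol does better (Theorem 4.1).** On i.i.d. data, the output of any subject level private protocol can be generated exactly by a central algorithm with item level privacy loss $\tilde O(\varepsilon W/N)$.
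- **Noisy averages do as well (Theorem 3.2).** Any federation can answer adaptive averaging queries with the noise of a curator holding $W$ items.
- **Arbitrary algorithms do as well, at high privacy (Theorem 3.3).** If its users are large enough, any federation can simulate any concentrated-DP algorithm. The overhead in privacy loss depends on the output space $\mathcal Y$ only through $\sqrt{\log\log|\mathcal Y|}$.

In an evenly spread federation, the budget is thus divided by $\sqrt{ks}$. For comparison, a trusted curator pays only about $\sqrt k$ at constant $\varepsilon$ [5]. If every subject appears at every user, the divisor is $s$, the linear penalty of naive group privacy. In that case $W$ is the same as for a single user. Federating can reduce the sampling error, but it cannot reduce the cost of privacy.

Earlier work treats person level privacy with a trusted curator [4, 5] and gives algorithms for people whose records span several silos [6]. Federated lower bounds have been proved for particular estimation problems, with each person at one user [8, 9, 10]. Closest to our approach, Lowy and Razaviyayn [7] derive lower bounds for convex FL from central ones through amplification by shuffling. Their argument covers users with disjoint subjects, and protocols that are sequentially interactive or whose privacy follows from composition.

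The underlying amplification theorems [11, 12, 13], like the related theorem on random allocation [14], assume that each step is separately private. This is a real restriction, because fully interactive private protocols can be exponentially more powerful than sequential ones [15]. Theorem 4.1 assumes only that the final transcript is private. We know of no earlier amplification theorem under that assumption, even without shared subjects.

We borrow several tools:

- The lower bound uses random overwriting of one position [13], the product form of transcript probabilities [16], Marton's transportation method [17], and a variant of Gundy's martingale decomposition [18].
- The simulation uses correlated sampling as in [19, 20], and the stability of a winner's margin, in the spirit of [21]. The related problem of private selection through restricted noisy queries is studied in [22, 23, 24].

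Section 2 gives the definitions. Section 3 presents the algorithms, and Section 4 proves the main theorem. Section 5 derives the consequences for utility, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Subject Level Differential Privacy

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/e$. Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between occurrences, and $C_\beta,c_\beta$ depend only on $\beta$.

**Definition 2.1.** Two laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. A central algorithm is *item level $(\varepsilon,\delta)$-DP* if replacing one input item gives $(\varepsilon,\delta)$-close output laws. It is *$\rho$-zCDP* if those laws have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$.

We use three facts from [25], each valid for a fixed pair of inputs.

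- Adding $\mathcal N(0,\sigma^2I)$ to a vector that changes by at most $\Delta$ in Euclidean norm costs $\rho=\Delta^2/(2\sigma^2)$.
- These costs add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

A *federation* has users $1,\dots,s$ and $n$ subjects. Subject $a$ is hosted by a nonempty, publicly known set $S_a$ of users. A *slot* is a pair $(a,i)$ with $i\in S_a$, and $N=\sum_a|S_a|$ is the number of slots. Each slot holds one *item* $x_{a,i}$, known only to user $i$. An item is everything that this user knows about this subject, so it may be a bundle of many records.

A *protocol* runs for any finite number of steps. At each step, the transcript so far determines a speaker, either a user or the server. The speaker appends a message drawn from a probability kernel that depends on the transcript and on its own data. Message spaces are standard Borel. The server has no data, and its messages include any public coins and the final output.

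This model covers simultaneous messages, which can be serialized. It also covers users with private state: take the kernel to be the conditional law of the next message given the user's data and the transcript. We write $P_x$ for the law of the transcript on input $x$.

**Definition 2.2.** A protocol is *subject level $(\varepsilon,\delta)$-DP* if $P_x$ and $P_{x'}$ are $(\varepsilon,\delta)$-close whenever $x$ and $x'$ differ only in the slots of one subject. Subject level zCDP is defined in the same way.

**Definition 2.3.** The *effective size* of the federation is $W=\max_\lambda\sum_a\sqrt{\lambda(S_a)}$, where $\lambda$ ranges over probability distributions on $\{1,\dots,s\}$.

This is a concave maximization. We call a federation *regular* if every subject has $k$ slots and every user has $N/s$ slots. The following values are immediate from Cauchy–Schwarz and $\lambda(S_a)\le 1$.

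| Federation | $W$ |
|---|---|
| Regular (uniform $\lambda$ is optimal) | $N/\sqrt{ks}$ |
| No shared subjects, user $i$ hosts $n_i$ | $(\sum_i n_i^2)^{1/2}$ |
| Some user hosts every subject | $n$ |

## 3 Enforcing Subject Level Differential Privacy

Both of our algorithms divide each subject's budget among its hosts according to a maximizer in Definition 2.3.

### 3.1 Dividing the Budget Across Federation Users

Fix a maximizer $\lambda$, taken to be uniform if the federation is regular. Call user $i$ *active* if $\lambda_i>0$.

**Lemma 3.1.** *Every subject has $\lambda(S_a)>0$. The numbers $p_a=1/\big(W\sqrt{\lambda(S_a)}\big)$ satisfy*

$$\sum_{a:\,i\in S_a}p_a=1\ \text{ for every active } i,\qquad \sum_{i\in S_a}\lambda_ip_a^2=\frac1{W^2}\ \text{ for every } a.\tag{1}$$

*Proof.* Suppose $\lambda(S_a)=0$. Mixing in a small mass $t$ on a host of $a$ gains $\sqrt t$ and loses $O(t)$, which contradicts optimality.

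So the objective is differentiable at $\lambda$. Its partial derivatives $\frac12\sum_{a:\,i\in S_a}\lambda(S_a)^{-1/2}$ are equal over the active users. Their $\lambda$-average is $W/2$, which gives the first identity. The second is the definition of $p_a$. ∎

Thus $p$ is a probability distribution on the subjects of each active user. In a regular federation, $1/p_a=N/s$ is the number of items per user.

### 3.2 Weighted Noisy Averages

In round $t$, the server adaptively chooses a vector valued function $f_t$ of one item, whose range has diameter at most 1. A scaled, clipped gradient is an example. For a noise level $\sigma_t$ fixed in advance, each active user $i$ sends

$$\lambda_i\sum_{a:\,i\in S_a}p_af_t(x_{a,i})+\mathcal N(0,\lambda_i\sigma_t^2I).$$

**Theorem 3.2.** *The messages of round $t$ sum to a weighted average of $f_t$ over the slots, plus $\mathcal N(0,\sigma_t^2I)$. The weights are at most $1/W$, and they all equal $1/N$ in a regular federation. The protocol is subject level $\rho$-zCDP with $\rho=\sum_t 1/(2W^2\sigma_t^2)$.*

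*Proof.* The weights $\lambda_ip_a$ sum to 1 by (1), and $\lambda_ip_a\le\sqrt{\lambda_i}/W$. Again by (1), round $t$ costs subject $a$ at most

$$\sum_{i\in S_a}\frac{(\lambda_ip_a)^2}{2\lambda_i\sigma_t^2}=\frac1{2W^2\sigma_t^2}.\qquad ∎$$

A curator who answers the same queries on $N$ items has zCDP cost $\mu^2/2$, where $\mu^2=\sum_t(N\sigma_t)^{-2}$. A regular federation therefore reproduces that curator exactly, with subject level $(\varepsilon,\delta)$-DP, whenever

$$\mu\le \frac{c\,\varepsilon W}{N\sqrt{\log(1/\delta)}}.$$

This covers noisy full-batch gradient descent on any model.

### 3.3 Margin Voting

We next simulate central algorithms that have no additive structure.

**Theorem 3.3.** *Let $\mathcal A$ be a $(\mu^2/2)$-zCDP central algorithm that takes $m$ items and has a finite output set $\mathcal Y$. Let $0<\beta<1$ and $L=\log(s/\delta)+\log\log(3|\mathcal Y|)$. Suppose that*

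1. $\varepsilon W\ge C_\beta\, m\mu\sqrt{L\log(1/\delta)}$,
2. $\max_ap_a\le c_\beta/(m+m^2\mu^2)$,
3. $\mu^2(\log|\mathcal Y|+L)\le c_\beta$.

*Then Algorithm 1 is subject level $(\varepsilon,\delta)$-DP. For every distribution $\mathcal D$, its output on i.i.d. items from $\mathcal D$ is within total variation distance $\beta$ of $\mathcal A(\mathcal D^m)$.*

Condition 1 is the comparison of privacy costs. Conditions 2 and 3 say that the users are large and that $\mathcal A$ is highly private.

Each active user splits its subjects into $m$ blocks, each of $p$-mass at least $1/(2m)$. A greedy split works because $\max_a p_a\le1/(2m)$. Imagine drawing one subject from each block, with probability proportional to $p$, and running $\mathcal A$ on the drawn items. Let $M_i$ be the resulting distribution on $\mathcal Y$. User $i$ can compute $M_i$ from its own data. Subject $a$ is drawn with probability $q_a\le2mp_a$.

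Shared Gumbel variables make most users favor the same output, and the users reveal that output one hash value at a time. Each hash value eliminates most competitors, so the winner's lead grows. The next vote is then less sensitive, which pays for a hash twice as long.

> **Algorithm 1: MarginVote**
>
> **Parameters:** $\gamma=\beta/30$; $b_j=2^{j+1}\log(1/\gamma)$; $J$, the least index with $b_J\ge\log|\mathcal Y|+b_0$; $g_0=\gamma$, and $g_j=b_j/4$ for $j\ge1$; $\sigma_j^2=1/(64b_j)$.
>
> **Vote$_i(j,\mathcal C)$:**
>
> 1. For $y\in\mathcal C$, set $v(y)=\max\{\log M_i(y)+G_y,\,-b_j\}$.
> 2. Set $\mathrm{lead}(y)=\big(v(y)-\max\{-b_j,\ \max_{z\in\mathcal C\setminus\{y\}}v(z)\}\big)_+$.
> 3. Return $\sum_{y\in\mathcal C}\min\{1,\mathrm{lead}(y)/g_j\}\,\mathbf e_{h_j(y)}$, where $\mathbf e_w$ is a standard basis vector.
>
> **Server loop:**
>
> 1. Publish independent standard Gumbel variables $(G_y)_{y\in\mathcal Y}$ and independent uniformly random functions $h_j:\mathcal Y\to\{1,\dots,\lceil e^{b_j}\rceil\}$. Set $\mathcal C=\mathcal Y$.
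> 2. For $j=0,\dots,J$:
>    - Receive $\lambda_i\mathrm{Vote}_i(j,\mathcal C)+\mathcal N(0,\lambda_i\sigma_j^2I)$ from each active user $i$.
>    - Let $w$ index the largest coordinate of the sum, and set $\mathcal C=\{y\in\mathcal C:h_j(y)=w\}$.
> 3. Output any element of $\mathcal C$, or a fixed output if $\mathcal C$ is empty.

The appendix proves Theorem 3.3.

## 4 Horizontal Composition Is Unavoidable

Given a protocol $\Pi$, let $\mathcal A_\Pi$ be the following central algorithm. It takes $N+1$ items, discards one at random, and assigns the rest to the slots in uniformly random order. It then runs $\Pi$ and outputs the transcript. On i.i.d. items, $\mathcal A_\Pi$ and $\Pi$ have exactly the same output law.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\Pi$ be subject level $(\varepsilon,\delta)$-DP, and put $\mu=C\varepsilon W/N$. For every $b\ge1$ with $\mu\sqrt b\le1$, the algorithm $\mathcal A_\Pi$ is item level*

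$$\big(\mu\sqrt b,\ \ \mu e^{-b}+C\delta\big)\text{-DP}.$$

The idea is that shuffling hides which slot holds a given item, so the item's likelihood ratio is an average over the slots. Subject level privacy bounds the *total* contribution of each subject to this average by $O(\varepsilon)$, however many slots the subject has. The contributions of different subjects then cancel as far as their overlap permits.

### 4.1 One Subject's Contribution

Fix an input $x$ and an item $y$. For a slot $e$, let $x[e]$ be $x$ with slot $e$ overwritten by $y$. Assume for now that, on the inputs under consideration, each user's kernels have likelihood ratios bounded above and away from zero. We remove this assumption in Section 4.3. Probabilities and expectations are under $P_x$ unless marked otherwise.

Let $L_{a,i}(t)$ be the likelihood ratio of the first $t$ messages under $x[(a,i)]$ against $x$. It is a product of kernel ratios over the steps at which user $i$ speaks. Hence

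$$Z_a(t)=\sum_{i\in S_a}\big(L_{a,i}(t)-1\big)$$

is a martingale that starts at 0 and moves only when a user in $S_a$ speaks. We omit $t$ to denote final values.

For $A\subseteq S_a$, the product $L_{a,A}=\prod_{i\in A}L_{a,i}$ is the likelihood ratio for overwriting all the slots $(a,i)$ with $i\in A$. This holds because each kernel depends only on its speaker's data.

**Lemma 4.2.** *With $C_1=2+16e^6$, we have $\mathbb E(|Z_a|-C_1\varepsilon)_+\le152\,|S_a|\,\delta$.*

*Proof.* Drop the subscript $a$, and let $\ell_i=\log L_i$. For every $A\subseteq S$, subject level privacy gives

$$\mathbb E(L_A-e^\varepsilon)_+\le\delta,\qquad \mathbb E(1-e^\varepsilon L_A)_+\le\delta.\tag{2}$$

By Markov's inequality, $\Pr[|\log L_A|>2\varepsilon]\le3\delta/\varepsilon$.

Choose $A$ uniformly at random, and let $R=\log L_A-\log L_{S\setminus A}$. Then $\Pr[|R|>4\varepsilon]\le6\delta/\varepsilon$. Given the transcript, $R$ is a sum of the $\ell_i$ with independent random signs. Its fourth moment is at most three times its squared second moment. By the Paley–Zygmund inequality, $R^2\ge\frac12\sum_i\ell_i^2$ with conditional probability at least $1/12$. Therefore $\Pr[\sum_i\ell_i^2>32\varepsilon^2]\le72\delta/\varepsilon$.

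Let $\mathcal G$ be the event that $\sum_i\ell_i^2\le32\varepsilon^2$ and $|\sum_i\ell_i|\le2\varepsilon$. Its complement has probability at most $75\delta/\varepsilon$. On $\mathcal G$ every $|\ell_i|$ is at most 6, so

$$|Z|\le\Big|\sum_i\ell_i\Big|+\frac{e^6}{2}\sum_i\ell_i^2\le C_1\varepsilon.$$

Off $\mathcal G$, use $|L_i-1|\le2\varepsilon+(L_i-e^\varepsilon)_++(e^{-\varepsilon}-L_i)_+$. By (2),

$$\mathbb E\big[|L_i-1|\mathbf 1_{\mathcal G^c}\big]\le150\delta+2\delta.$$

Summing over $i\in S$ completes the proof. ∎

The next lemma turns $Z_a$ into a martingale that is bounded on every transcript. Its proof is in the appendix.

**Lemma 4.3.** *Let $Z$ be a martingale that starts at 0 and moves only when a user in $S$ speaks. Suppose its final value satisfies $\mathbb E(|Z|-r)_+\le\eta$, where $r>0$. Then there is a martingale $\tilde Z$ with the same two properties such that $|\tilde Z|\le3r$ always and $\mathbb E|Z-\tilde Z|\le25\eta$.*

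### 4.2 Composing Contributions Across Subjects

The following concentration inequality is where the effective size arises.

**Lemma 4.4.** *For each subject $a$, let $\tilde Z_a$ be a martingale that starts at 0, is bounded in absolute value by $h$, and moves only when a user in $S_a$ speaks. Then for all $u>0$,*

$$\Pr\Big[\Big|\sum_a\tilde Z_a\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2h^2W^2}\Big).$$

*Proof.* Write $P=P_x$. Let $E=\{\sum_a\tilde Z_a\ge u\}$, and assume $P(E)>0$. Put $Q=P(\cdot\mid E)$ and $K=\mathrm{KL}(Q\|P)=\log(1/P(E))$.

Let $P_t$ and $Q_t$ be the kernels of message $t$ given the past. On histories from which $E$ has conditional probability zero, take $Q_t=P_t$. Define

$$K_i=\mathbb E_Q\sum_t\mathbf 1\{i\text{ speaks at step }t\}\,\mathrm{KL}(Q_t\|P_t).$$

By the chain rule, $\sum_{i=1}^sK_i\le K$.

Let $Q^a$ be the law that uses $P_t$ when the speaker is in $S_a$, and $Q_t$ otherwise. The chain rule also gives $\mathrm{KL}(Q\|Q^a)=\sum_{i\in S_a}K_i$. Whenever $\tilde Z_a$ can move, $Q^a$ uses the kernel of $P$, so $\mathbb E_{Q^a}\tilde Z_a=0$. Pinsker's inequality now gives

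$$\mathbb E_Q\tilde Z_a\le2h\,\mathrm{TV}(Q,Q^a)\le h\Big(2\sum_{i\in S_a}K_i\Big)^{1/2}.$$

Summing over $a$ and applying Definition 2.3,

$$u\le\mathbb E_Q\sum_a\tilde Z_a\le hW\sqrt{2K}.$$

Thus $P(E)=e^{-K}\le\exp(-u^2/(2h^2W^2))$. The lower tail is symmetric. ∎

### 4.3 Proof of Theorem 4.1

Consider two datasets that share $N$ items and whose remaining items are $y$ and $y'$. The random assignment in $\mathcal A_\Pi$ can be generated in two stages. First, place the shared items in the slots in random order, obtaining $x$. Second, choose uniformly among $N+1$ options: do nothing, or overwrite one of the $N$ slots with the remaining item.

The law of $x$ is the same for both datasets. It therefore suffices to compare, for each fixed $x$, the law

$$R_y=\frac1{N+1}\Big(P_x+\sum_eP_{x[e]}\Big)$$

with its counterpart $R_{y'}$. The density of $R_y$ with respect to $P_x$ is $1+Z/(N+1)$, where $Z=\sum_aZ_a$.

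Let $v=3C_1\varepsilon W$. By Lemmas 4.2–4.4, there is a random variable $\tilde Z$ with

$$\mathbb E|Z-\tilde Z|\le3800N\delta,\qquad \Pr[|\tilde Z|\ge u]\le2e^{-u^2/(2v^2)}.$$

Integrating the tail gives $\mathbb E(|Z|-v\sqrt{2b})_+\le2ve^{-b}+3800N\delta$. Put $\theta=v\sqrt{2b}/N$ and $\zeta=2ve^{-b}/N+3800\delta$. For every event $E$,

$$|R_y(E)-P_x(E)|\le\theta P_x(E)+\zeta,$$

and the same holds for $y'$.

Take $C$ large enough that $\mu\ge6v/N$ and $C\ge11400$. Then $3\theta\le\mu\sqrt b\le1$, and

$$R_y(E)\le\frac{1+\theta}{1-\theta}\big(R_{y'}(E)+\zeta\big)+\zeta\le e^{3\theta}R_{y'}(E)+3\zeta\le e^{\mu\sqrt b}R_{y'}(E)+\mu e^{-b}+C\delta.$$

It remains to remove the assumption on the kernels. With $x,y,y'$ fixed, the proof involves only finitely many local inputs for each user: its part of $x$, with at most one slot overwritten. On each of these inputs, mix the user's kernel, with weight $\xi>0$, with the average of its kernels over all of them.

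The likelihood ratios are now bounded above and away from zero. If the protocol has $T$ steps, each transcript law moves by at most $T\xi$ in total variation. So (2) holds with $\delta+4T\xi$ in place of $\delta$. Apply the argument to the modified kernels and let $\xi\to0$. ∎

## 5 Utility Loss

### 5.1 General Utility Loss for Subject Level Privacy

A *task* is any family of item distributions $\mathcal D$, together with any nonnegative loss depending on the output and on $\mathcal D$. The *risk* of an algorithm is its worst case expected loss on i.i.d. items. Lower bounds for i.i.d. items also apply to any more general data model that contains this case.

Let $\mathcal R_{\rm fed}(\varepsilon,\delta)$ be the minimax risk over subject level private protocols for the given federation. Let $\mathcal R_{\rm cen}(m,\varepsilon,\delta)$ be the minimax risk over item level private central algorithms with $m$ items.

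**Theorem 5.1.** *For every federation and every task,*

$$\mathcal R_{\rm fed}(\varepsilon,\delta)\ \ge\ \mathcal R_{\rm cen}(N+1,\varepsilon^*,C\delta),\qquad \varepsilon^*=\min\Big\{\varepsilon,\ \frac{C\varepsilon W\sqrt{\log(1/\delta)}}{N}\Big\}.$$

*Proof.* The algorithm $\mathcal A_\Pi$ has the same risk as $\Pi$. It is item level $(\varepsilon,\delta)$-DP, because an item occupies at most one slot. If the second term of the minimum is the smaller, apply Theorem 4.1 with $b=\log(1/\delta)$. ∎

Central sample complexities usually contain a term $\kappa/\varepsilon$, where $\kappa$ measures the privacy cost of the task. The next statement shows that a federation must pay this cost out of $\varepsilon W$, and that it can.

**Corollary 5.2.** *Fix a task and a target risk $\alpha$.*

*(a) Suppose every item level $(\varepsilon',C\delta)$-DP algorithm with $\varepsilon'\le1$, $N+1$ items and risk at most $\alpha$ has $(N+1)\varepsilon'\ge\kappa$. Then every subject level $(\varepsilon,\delta)$-DP protocol with risk at most $\alpha$ has*

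$$\varepsilon W\ge c\kappa/\sqrt{\log(1/\delta)}.$$

*(b) Suppose the loss lies in $[0,1]$ and the output set $\mathcal Y$ is finite. Suppose also that, for every $m\ge m_0$, some $\frac12(\kappa/m)^2$-zCDP algorithm with $m$ items has risk at most $\alpha$. Then some subject level $(\varepsilon,\delta)$-DP protocol has risk at most $\alpha+\beta$, provided*

$$\varepsilon W\ge C_\beta\,\kappa\sqrt{L\log(1/\delta)}\quad\text{and}\quad\max_ap_a\le\frac{c_\beta}{m_0+\kappa^2+\log|\mathcal Y|+L}.$$

*Proof.* For (a), apply the hypothesis to $\mathcal A_\Pi$ with $\varepsilon'=\varepsilon^*$. For (b), apply Theorem 3.3 with $m=\lceil\max\{m_0,\,C_\beta\kappa\sqrt{\log|\mathcal Y|+L}\}\rceil$ and $\mu=\kappa/m$. ∎

Even without the size condition in (b), there is no federation for which $W$ can be replaced by a substantially smaller number.

**Proposition 5.3.** *Every federation has a subject level $(\varepsilon,\delta)$-DP protocol on items in $\{0,1\}$ with the following property. Suppose an item level $(\varepsilon',\delta')$-DP algorithm with $m$ items and $\varepsilon'\le1$ reproduces its output law on every Bernoulli distribution. Then $m(\varepsilon'+\delta')\ge c\,\varepsilon W/\sqrt{\log(1/\delta)}$.*

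*Proof.* Release one noisy average of the items by Theorem 3.2, with $\sigma=C\sqrt{\log(1/\delta)}/(\varepsilon W)$. The weights $w_e$ sum to 1 and are at most $\sigma$. Let $F(\theta)$ be the probability of a positive output on Bernoulli$(\theta)$ items. With $\Phi$ the standard normal distribution function,

$$F'(0)=\sum_e\big(\Phi(w_e/\sigma)-\tfrac12\big)\ge\frac1{3\sigma}.$$

For the central algorithm, $F'(0)$ is a sum of $m$ differences between probabilities on neighboring datasets. Hence $F'(0)\le m(e^{\varepsilon'}-1+\delta')$. ∎

### 5.2 Utility Loss for Two Standard Tasks

We illustrate Theorem 5.1 with $\delta\le c/N^2$.

**Convex learning.** Consider 1-Lipschitz convex losses on the unit ball of $\mathbb R^d$. For $\varepsilon'\le1$ and $\delta'\le m^{-2}$, every central algorithm with $m$ items has worst case excess population loss $\Omega(\min\{1,\,m^{-1/2}+\sqrt d/(m\varepsilon')\})$ [26, 27]. So every protocol, on every federation, has worst case excess population loss

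$$\Omega\Big(\min\Big\{1,\ \frac1{\sqrt N}+\frac{\sqrt d}{\varepsilon W\sqrt{\log(1/\delta)}}\Big\}\Big).$$

**Covariance estimation.** Let the items be drawn from $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq2I$. In the same range of privacy parameters, root mean square Frobenius error $\alpha\le c$ requires $m=\Omega(d^2/\alpha^2+d^2/(\alpha\varepsilon'))$ items centrally [28]. In a regular federation, the minimax error is therefore

$$\tilde\Theta\Big(\frac d{\sqrt N}+\frac{d^2\sqrt{ks}}{\varepsilon N}\Big)$$

whenever this is below a small constant. The lower bound is Theorem 5.1. The upper bound is one noisy average of $xx^\top$ by Theorem 3.2, with $x$ clipped to norm $O(\sqrt{d+\log N})$.

## 6 Conclusion

With an untrusted server, no amount of interaction or adaptive budgeting avoids horizontal composition, for any task. The cost is governed by the effective size $W$, and the maximizer that defines $W$ tells the users how to divide each subject's budget.

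The results have three limits. First, the upper and lower bounds differ by logarithmic factors, and we have not optimized the constants. Second, Algorithm 1 needs concentrated DP, high privacy and large users, and it is not computationally efficient. Theorem 4.1 has none of these restrictions. Third, Theorem 4.1 concerns information theoretic privacy against a server that sees every message. It does not cover secure aggregation or other cryptographic protocols. It does show that any substantial saving over horizontal composition requires such a change of model.

## A Additional Proofs

### A.1 Proof of Lemma 4.3

Let $\mathcal F_t$ be generated by the first $t$ messages, and let $\Delta_t=Z(t)-Z(t-1)$. Let $\tau$ be the first time that $|Z(t)|>2r$, with $\tau=\infty$ if there is none.

Since $(|Z(t)|-r)_+$ is a submartingale,

$$\mathbb E\big[(|Z(\tau)|-r)\mathbf 1\{\tau<\infty\}\big]\le\eta.$$

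It follows that $\Pr[\tau<\infty]\le\eta/r$. On that event, $|\Delta_\tau|\le2|Z(\tau)|\le4(|Z(\tau)|-r)$. So the predictable variables $d_t=\mathbb E[\Delta_t\mathbf 1\{\tau=t\}\mid\mathcal F_{t-1}]$ satisfy $\mathbb E\sum_t|d_t|\le4\eta$.

Define $\tilde Z(0)=0$ and

$$\tilde Z(t)-\tilde Z(t-1)=\big(\Delta_t\mathbf 1\{\tau>t\}+d_t\big)\,\mathbf 1\Big\{\sum_{u\le t}|d_u|\le r\Big\}.$$

The last factor is predictable. The first has conditional mean $\mathbb E[\Delta_t\mathbf 1\{\tau\ge t\}\mid\mathcal F_{t-1}]=0$. Hence $\tilde Z$ is a martingale. If the speaker is outside $S$, then $\Delta_t=d_t=0$, so $\tilde Z$ does not move.

At any time, $\tilde Z$ equals a value of $Z$ from before $\tau$, plus a sum of terms $d_u$ whose absolute values total at most $r$. Therefore $|\tilde Z|\le3r$.

Let $B=\{\tau<\infty\}\cup\{\sum_t|d_t|>r\}$, so that $\Pr[B]\le5\eta/r$. Off $B$, we have $|Z-\tilde Z|\le\sum_t|d_t|$. On $B$, we have $|Z-\tilde Z|\le(|Z|-r)_++4r$. Thus $\mathbb E|Z-\tilde Z|\le4\eta+\eta+20\eta=25\eta$. ∎

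### A.2 Stability of the Local Distributions

**Lemma A.1.** *Let $\mu\le1/2$. Let $M$ and $M'$ be the distribution $M_i$ of Section 3.3 on two local inputs that differ only in subject $a$'s item, and write $q=q_a$. Then:*

*(i) $M\{y:\log(M(y)/M'(y))>12q\mu\sqrt b\}\le2e^{-b}$ whenever $b\ge1$ and $2\mu\sqrt b\le1$.*

*(ii) $\sum_y\big(\sqrt{M(y)}-\sqrt{M'(y)}\big)^2\le8q^2\mu^2$.*

*Proof.* Let $\Lambda$ be the privacy loss of $\mathcal A$ on a pair of neighboring inputs. By zCDP and Chernoff's bound, $\Pr[\Lambda>\mu^2/2+u]\le e^{-u^2/(2\mu^2)}$. Put $\varepsilon_0=2\mu\sqrt b$, which is at least $\mu^2/2+\mu\sqrt{2b}$. Then

$$\mathbb E(1-e^{\varepsilon_0-\Lambda})_+\le\mathbb E(\Lambda-\varepsilon_0)_+\le\mu e^{-b}.$$

So $\mathcal A$ is $(\varepsilon_0,\delta_0)$-DP with $\delta_0=\mu e^{-b}$.

Condition on the draws in all blocks other than the block of $a$. Then $M-M'=q(A-A')$, where $A$ and $A'$ are the output laws when $a$ is drawn. Moreover, $M'$ is a mixture of output laws of $\mathcal A$ on inputs that differ from the inputs of $A$ and $A'$ in at most one position.

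(i) For any event $E$, we have $A(E)\le e^{\varepsilon_0}M'(E)+\delta_0$ and $A'(E)\ge e^{-\varepsilon_0}M'(E)-\delta_0$. Hence

$$M(E)\le e^{3q\varepsilon_0}M'(E)+2q\delta_0.$$

This inequality survives averaging over the other blocks. Applying the averaged inequality to $E=\{M>e^{6q\varepsilon_0}M'\}$ gives $M(E)(1-e^{-3q\varepsilon_0})\le2q\delta_0$. Since $1-e^{-u}\ge u/4$ on $[0,3]$, we get $M(E)\le8\delta_0/(3\varepsilon_0)\le2e^{-b}$.

(ii) Under the same conditioning, the left side is at most

$$\chi^2(M\|M')\le2q^2\big(\chi^2(A\|M')+\chi^2(A'\|M')\big)\le4q^2(e^{\mu^2}-1)\le8q^2\mu^2.$$

Here we used the convexity of $\chi^2$ and the bound $D_2\le\mu^2$. Joint convexity of the squared Hellinger distance removes the conditioning. ∎

### A.3 Proof of Theorem 3.3

Write $u_i(y)=\log M_i(y)+G_y$ for user $i$'s score. The variables $e^{-G_y}$ are independent standard exponentials. So the variables $e^{-u_i(y)}$ are independent exponentials with rates $M_i(y)$.

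**Privacy.** Fix two inputs that differ only in subject $a$, and mark quantities for the second input with a prime. Put

$$\ell=\log\frac{8s(J+1)}\delta,\qquad \eta_j=24\,mp_a\mu\sqrt{b_j+\ell}.$$

Since $b_J\le2(\log|\mathcal Y|+b_0)$ and $J+\ell=O(L)$, condition 3 ensures that $2\mu\sqrt{b_j+\ell}\le1$.

Call the public coins *bad* if, for some active $i\in S_a$, some $j$ and some $y$,

$$\big|\max\{u_i(y),-b_j\}-\max\{u_i'(y),-b_j\}\big|>\eta_j.$$

If $u_i(y)$ is the larger score, this requires both $\log(M_i(y)/M_i'(y))>\eta_j$ and $u_i(y)>-b_j$. The second event has probability at most $e^{b_j}M_i(y)$. The other case is symmetric. By Lemma A.1(i) and a union bound, the coins are bad with probability at most

$$\sum_{i,j}2\,e^{b_j}\cdot2e^{-b_j-\ell}\le\delta/2.$$

Now fix coins that are not bad, and any candidate set $\mathcal C$. On each input, at most one candidate has a positive lead. If only one candidate has a positive lead on either input, that lead changes by at most $2\eta_j$. If different candidates $y$ and $z$ lead on the two inputs, then

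$$\mathrm{lead}(y)+\mathrm{lead}'(z)\le v(y)-v(z)+v'(z)-v'(y)\le2\eta_j.$$

In both cases, the vote changes by at most $2\eta_j/g_j$ in Euclidean norm.

The remainder of the protocol is therefore an adaptive composition of Gaussian mechanisms. By (1), its total cost is

$$\rho\le\sum_{\text{active } i\in S_a}\ \sum_{j=0}^J\frac{(2\lambda_i\eta_j/g_j)^2}{2\lambda_i\sigma_j^2}\le\frac{Cm^2\mu^2}{W^2}\sum_{j=0}^J\frac{b_j(b_j+\ell)}{g_j^2}\le\frac{C_\beta\, m^2\mu^2L}{W^2}.$$

The last step uses the fact that the summand equals $16(1+\ell/b_j)$ for $j\ge1$. By condition 1, the two conditional transcript laws are $(\varepsilon,\delta/2)$-close. The coins have the same law on both inputs, so the unconditional laws are $(\varepsilon,\delta)$-close.

**Accuracy.** Let the items be i.i.d. from $\mathcal D$, and let $\bar M$ be the law of $\mathcal A(\mathcal D^m)$. The blocks are disjoint, so $\mathbb EM_i=\bar M$.

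Let $\hat M_i$ be an independent copy of $M_i$. Apply the Efron–Stein inequality to each $\sqrt{M_i(y)}$, sum over $y$, and use Lemma A.1(ii). Since $\sum_aq_a=m$, this gives

$$\mathbb E\sum_y\Big(\sqrt{M_i(y)}-\sqrt{\hat M_i(y)}\Big)^2\le8\mu^2\sum_aq_a^2\le16m^2\mu^2\max_ap_a.$$

Total variation distance is convex, and is at most the square root of the sum on the left. Condition 2 therefore gives $\mathbb E\,\mathrm{TV}(M_i,\bar M)\le\gamma$.

Let $y^*$ maximize $\log\bar M(y)+G_y$, so that $y^*$ has law $\bar M$. Let $y_i$ maximize $u_i$. Call an active user $i$ *good* if all of the following hold:

- (a) $y_i=y^*$.
- (b) $u_i(y_i)\ge-b_0/2$.
- (c) For every $j$, we have $u_i(y_i)\ge u_i(z)+g_j$ for all $z\ne y_i$ that agree with $y_i$ under $h_0,\dots,h_{j-1}$.

For (a), condition on the data. Comparing exponentials shows that both maximizers equal $y$ with probability at least

$$\frac{\min\{M_i(y),\bar M(y)\}}{\sum_z\max\{M_i(z),\bar M(z)\}}.$$

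Summing over $y$ gives at least $1-2\,\mathrm{TV}(M_i,\bar M)$. So (a) fails with probability at most $2\gamma$.

For (b), the maximum score is a standard Gumbel variable. So (b) fails with probability $e^{-1/\gamma}\le\gamma$.

For (c), fix $y$ and a set $B$ not containing $y$. The probability that $y$ wins, and beats every member of $B$ by $g$, is

$$\frac{M_i(y)}{1+(e^g-1)M_i(B)}.$$

So $y$ wins without that margin with probability at most $M_i(y)(e^g-1)M_i(B)$. For $j=0$, these bounds sum over $y$ to at most $e^\gamma-1\le2\gamma$. For $j\ge1$, the relevant set $B$ has expected mass at most $e^{-b_{j-1}}$ over the hash functions. The bounds then sum to at most $e^{-b_{j-1}/2}=\gamma^{2^{j-1}}$. Altogether, (c) fails with probability at most $4\gamma$.

Each active user is thus good except with probability $7\gamma$. We now exclude three events.

1. The users that are not good have $\lambda$-mass above $1/4$. By Markov's inequality, this has probability at most $28\gamma$.
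2. In some round, some coordinate of the total noise has absolute value at least $1/4$. This has probability at most $\sum_j4e^{b_j}e^{-2b_j}\le\gamma$.
3. Some $y\ne y^*$ has $h_J(y)=h_J(y^*)$. This has probability at most $|\mathcal Y|e^{-b_J}\le\gamma$.

Suppose none of these occurs. Assume inductively that, at the start of round $j$, the set $\mathcal C$ consists of the outputs that agree with $y^*$ under $h_0,\dots,h_{j-1}$. By (a)–(c) and $g_j\le b_j/2$, every good user votes exactly $\mathbf e_{h_j(y^*)}$. Before noise, that coordinate of the sum is at least $3/4$, and every other coordinate is at most $1/4$. The server therefore selects $h_j(y^*)$, which continues the induction.

After round $J$ we have $\mathcal C=\{y^*\}$. The protocol thus outputs $y^*\sim\bar M$ except with probability $30\gamma=\beta$. ∎
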